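# Which kernels make localised regression improve on the global fit?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Localising a parametric regression fit with a kernel is known to reduce its risk asymptotically as the bandwidth tends to infinity. We determine when this happens at a fixed bandwidth. Consider symmetric probability kernels that are positive near the origin, and problems with a design density, a compact parameter space, and a continuous loss with an integrable envelope. The large-sample risk of the local estimator is at most that of the global estimator in every such problem if and only if the kernel is the density of a Lévy process at an independent exponential time. The Laplace kernel qualifies, and the Gaussian and Epanechnikov kernels do not. The condition is already necessary for linear regression with any one strictly convex residual loss that is minimised at zero and has bounded derivative. For convex losses satisfying Lipschitz and curvature conditions, we also prove a finite-sample oracle inequality with leading constant one. It covers Laplace weights on the line and lattice weights in any dimension.

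**MSC2020 subject classifications:** Primary 62G08, 62J02; secondary 62F35, 60J45.

**Keywords and phrases:** Bregman divergence, kernel, localisation, resolvent, risk, robustness.

## 1. Introduction

This paper asks when fitting a parametric model locally gives a smaller global risk than fitting it once to all the data. Local likelihood was introduced for regression in [21] and developed for densities in [11] and [16]. Part of its appeal is the expectation that a local fit keeps what the model gets right and repairs some of what it gets wrong.

The theoretical support for this expectation comes from expansions in a large bandwidth $h$; see [8], [9] and [19]. The work closest to ours is that of Naito and Penev [18]. For Bregman divergences and for robust losses, they fix the distribution, let $h\to\infty$, and find a nonnegative term of order $h^{-2}$ in the risk difference. Such expansions do not tell us what happens at a given bandwidth. They also suggest that the kernel is unimportant, since it enters only through its Taylor coefficients at the origin.

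We show that at a given bandwidth the kernel decides the matter. Call $K$ a *resolvent kernel* if it is the density of a symmetric Lévy process observed at an independent exponential time. Under the continuity, compactness and integrability assumptions of Section 3.1, we prove the following.

1. With a resolvent kernel, localisation never increases the large-sample risk, whatever the bandwidth, loss, model and distribution. No convexity is needed. For differentiable losses with an interior optimum, the improvement is strict unless the score has conditional mean zero.
2. With any other kernel, and at any bandwidth, localisation strictly increases the large-sample risk in some Bregman problem. It also does so in some linear regression problem for each robust loss in the class of [18].

Every kernel admitted in [18] is of the second kind.

Some related results are known. Miller [17] proved that the similarity-sensitive entropy of the Laplace kernel on the line is concave, using the signs of the inverse kernel matrix. This can be read as the population inequality in the first statement for the local constant fit, the logarithmic loss and that kernel. Positive definiteness of a kernel is related to the spectrum of the Nadaraya–Watson smoother in [4]. Pointwise bounds for locally trained networks are given in [1]. We know of no earlier characterisation of the kernels for which localisation is always beneficial.

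Our tools come from other fields. The inequality behind the first statement is a relative of Kato's inequality [14], of the be-the-leader lemma [13], and of policy switching in Markov decision processes [3]. The second statement uses an $L^1$ version of the classical characterisation of potential kernels due to Hunt and Deny; see [2] and [6].

Section 2 defines the estimators. Section 3 gives the characterisation and its consequences for the choice of kernel. Section 4 treats robust regression, and Section 5 finite samples. Section 6 is a discussion. All proofs are collected in Section 7.

## 2. Setup and estimators

### 2.1. Background

Let $(Z_s)_{s\ge0}$ be a symmetric Lévy process in $\mathbb R^d$, so that $E\exp(i\xi^TZ_s)=\exp\{-s\chi(\xi)\}$ with $\chi\ge0$; see [20]. Let $T$ be an independent standard exponential variable. A density $K$ is a **resolvent kernel** if it is the density of some such $Z_T$. Equivalently, its characteristic function is

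$$
\varphi_K(\xi)=\frac1{1+\chi(\xi)}. \tag{2.1}
$$

These are the symmetric geometrically infinitely divisible densities [15]. The rescaled kernel $K_h(z)=h^{-d}K(z/h)$ is a resolvent kernel exactly when $K$ is.

Brownian motion, with $\chi(\xi)=\|\xi\|^2$, gives the **Laplace kernel**

$$
K(z)=\int_0^\infty(4\pi s)^{-d/2}\exp\{-s-\|z\|^2/(4s)\}\,ds .
$$

It equals $e^{-|z|}/2$ for $d=1$, and $e^{-\|z\|}/(4\pi\|z\|)$ for $d=3$.

A small example shows why the kernel matters. Put masses $30,10,1$ at the points $0,1,2$, with responses $-1,1,-1$. The global median is wrong only at the middle point. With the Gaussian weights $2^{-z^2}$, the local median is wrong at both the middle and the last point. With the Laplace weights $2^{-|z|}$, the additional error does not occur.

### 2.2. Setup

Let $(Y_1,X_1),\dots,(Y_n,X_n)$ be independent copies of $(Y,X)\sim F$, where $X\in\mathbb R^d$ has density $q$. A model and a loss together define a function $\rho(y,x,\theta)$, $\theta\in\Theta$. For a regression model $m(x,\theta)$ and a strictly convex $U$ with derivative $u$, the two main examples are

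$$
\rho(y,x,\theta)=d_U(y,m(x,\theta)),\qquad d_U(y,m)=U(y)-U(m)-u(m)(y-m), \tag{2.2}
$$

$$
\rho(y,x,\theta)=U(y-m(x,\theta)). \tag{2.3}
$$

Put $g(x,\theta)=q(x)E[\rho(Y,x,\theta)\mid X=x]$. The risk of a measurable map $\vartheta:\mathbb R^d\to\Theta$ is

$$
R(\vartheta)=E\rho(Y,X,\vartheta(X))=\int g(x,\vartheta(x))\,dx .
$$

For (2.2), this differs by a constant from the functional Bregman divergence between $\mu(x)=E[Y\mid X=x]$ and $m(x,\vartheta(x))$.

### 2.3. Global and local estimators

The global and local estimators are

$$
\hat\theta\in\arg\min_\theta\sum_{i=1}^n\rho(Y_i,X_i,\theta),\qquad
\hat\theta(t)\in\arg\min_\theta\sum_{i=1}^nK_h(X_i-t)\rho(Y_i,X_i,\theta).
$$

For their population versions, let $\theta_*$ minimise $R$ over constant maps, and put

$$
M(t,\theta)=E[K_h(X-t)\rho(Y,X,\theta)],\qquad V(t)=\min_\theta M(t,\theta).
$$

Let $\Theta(t)$ be the set of minimisers of $M(t,\cdot)$, and let $\theta_*(t)\in\Theta(t)$. All minimisers are chosen measurably but otherwise arbitrarily. As in [18], we study the risk difference

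$$
\mathfrak R_n=E\,R(\hat\theta)-E\,R(\hat\theta(\cdot)).
$$

A positive value favours the local estimator.

## 3. Theory at a fixed bandwidth

### 3.1. Assumptions

**(A1)** $K$ is a symmetric probability density that is positive almost everywhere on some ball about the origin.

**(A2)** $X$ has a density, $\Theta$ is a compact metric space, $\rho$ is measurable and continuous in $\theta$, and $E\sup_\theta|\rho(Y,X,\theta)|<\infty$.

### 3.2. Risk improvement at every bandwidth

**Theorem 1.** *Assume (A1) and (A2), and let $K$ be a resolvent kernel. The following hold for every $h>0$.*

*(a) For almost every $t$,*

$$
\int K_h(x-t)\,g(x,\theta_*(x))\,dx\le\min_\theta\int K_h(x-t)\,g(x,\theta)\,dx. \tag{3.1}
$$

*(b) We have $R(\theta_*)-R(\theta_*(\cdot))=\Gamma_h+\mathcal E_h$, where*

$$
\Gamma_h=\int\{M(t,\theta_*)-V(t)\}\,dt\ge0,
$$

$$
\mathcal E_h=\lim_{\epsilon\downarrow0}\frac1\epsilon\int E\big[M(t+hZ_\epsilon,\theta_*(t))-V(t+hZ_\epsilon)\big]\,dt\ge0 .
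$$

*(c) The estimators satisfy $\liminf_{n\to\infty}\mathfrak R_n\ge\Gamma_h$.*

*(d) Suppose that $\theta_*$ is interior to $\Theta\subset\mathbb R^p$, and that near $\theta_*$ the gradient $\psi=\partial\rho/\partial\theta$ is continuous in $\theta$ and has an integrable envelope. Then $\Gamma_h>0$ unless $E[\psi(Y,X,\theta_*)\mid X]=0$ almost surely.*

For (2.2) we have $\psi=-(y-m)u'(m)\,\partial m/\partial\theta$. If $u'>0$ and $\partial m/\partial\theta\ne0$, part (d) therefore gives a strict improvement under every misspecification of the mean.

**Remark 1.** Inequality (3.1) says that, within a kernel window, the single curve $m(x,\theta_*(x))$ does at least as well as the parametric curve optimised for that window. Integrating over $t$ gives the same conclusion for the design reweighted by $w=K_h*v$, for any bounded $v\ge0$. For the Laplace kernel this includes every bounded $w\ge0$ with two bounded continuous derivatives and $h^2\Delta w\le w$. The local fit does not need to know $w$.

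**Remark 2.** The inequality $\Gamma_h\ge0$ holds for any kernel; compare the analysis of variance in [12]. The substance of the theorem is that $R(\theta_*(\cdot))\le\int V$. For the Laplace kernel there is a simple formal explanation. We have $g=M-h^2\Delta_tM$, and $V$ touches $M(\cdot,\theta_*(t))$ from below at $t$. Hence $g(t,\theta_*(t))\le V(t)-h^2\Delta V(t)$, and the last term integrates to zero. The proof avoids the smoothness that this argument needs.

**Remark 3.** Parts (a) and (b) use only that $g$ is continuous in $\theta$ with an integrable envelope. They therefore apply to density estimation, with $g(x,\theta)=d_U(f(x),f_\theta(x))$. For $U(s)=s\log s$, this gives the population form of the local likelihood of [11] and [16].

### 3.3. Necessity of the condition

**Theorem 2.** *Assume (A1), suppose that $K$ is not a resolvent kernel, and fix $h>0$. Take the model $m(x,\theta)=\theta\in[-2,2]$ and the loss (2.2) with $U(s)=(\delta^2+s^2)^{1/2}$. There are $\delta>0$ and a distribution with $Y\in\{-1,1\}$ and a bounded, compactly supported design density for which $\lim_n\mathfrak R_n<0$.*

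Theorems 1 and 2 give our main result.

**Corollary 1.** *Under (A1), the following are equivalent.*

1. *$K$ is a resolvent kernel.*
2. *For every $h>0$, $\liminf_n\mathfrak R_n\ge0$ in all problems satisfying (A2).*
3. *For some $h>0$, $\liminf_n\mathfrak R_n\ge0$ in all Bregman problems (2.2) satisfying (A2).*

### 3.4. Efficient choice of the kernel

**Theorem 3.** *Let $K$ be a resolvent kernel on $\mathbb R^d$.*

*(a) If $K$ is essentially bounded near the origin, then $d=1$ and $K$ has a continuous version with $K(0)-K(z)\ge c(1-e^{-|z|})$ for some $c>0$.*

*(b) If $d\ge4$, then $\int K^2=\infty$.*

*(c) If $d\le3$ and $K$ has covariance matrix $\sigma^2I$, then $\sigma^d\int K^2$ is at least its value at the Laplace kernel. This value is $\sqrt2/4$, $1/(2\pi)$ and $\sqrt2/(4\pi)$ for $d=1,2,3$ respectively.*

Part (a) excludes the Gaussian, Epanechnikov, tricube and uniform kernels. It also excludes every kernel with a quadratic expansion at the origin, as assumed in [18]. There is no conflict with that paper, because the distribution in Theorem 2 may depend on $h$.

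The quantity $\sigma^d\int K^2$ is the usual measure of kernel efficiency at small bandwidths. Relative to the spherical Epanechnikov kernel, the best resolvent kernel with covariance proportional to $I$ has efficiency $0.759$, $0.444$ and $0.164$ in dimensions one, two and three. From dimension four on, its efficiency is zero.

## 4. Robust estimators

Theorem 2 allows the loss to depend on the kernel. One might hope that more kernels would be acceptable once the loss and the model are fixed. For robust linear regression this is not so.

Following [18], let $\mathscr U_0$ be the class of differentiable, strictly convex $U$ whose derivative $u$ is bounded and satisfies $u(0)=0$. It contains every pseudo-Huber loss. Write $\tilde x=(1,x^T)^T$.

**Theorem 4.** *Assume (A1), suppose that $K$ is not a resolvent kernel, and fix $h>0$ and $U\in\mathscr U_0$. Let $\rho(y,x,\theta)=U(y-\theta^T\tilde x)$. There are a cube $\Theta\subset\mathbb R^{d+1}$ and a distribution with bounded responses and a bounded, compactly supported design density for which $\lim_n\mathfrak R_n<0$. Moreover, $\theta_*(t)$ is interior to $\Theta$ throughout the support of the design.*

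Thus the Bregman problems in Corollary 1 can be replaced by linear regression with any single $U\in\mathscr U_0$. By convexity, the last assertion shows that the population risk also increases when $\theta$ is unconstrained.

## 5. Risk improvement in finite samples

### 5.1. Markov weights

Resolvent kernels are unbounded when $d\ge2$. Bounded weights with the same structure are available if we give up translation invariance.

Let $\tau$ be a measurable map from $\mathbb R^d$ to a standard Borel space $\mathcal S$. Let $k\ge0$ be measurable and symmetric on $\mathcal S\times\mathcal S$, with $k(s,s)=1$. We call $k$ a **Markov weight** if, for every finite $J\subset\mathcal S$, the matrix $k_J=(k(s,s'))_{s,s'\in J}$ has an inverse with nonpositive off-diagonal entries. Such matrices are studied in [5]. There are two main examples.

- **Laplace weights.** Take $\mathcal S=\mathbb R$ and $k(s,s')=e^{-|s-s'|/h}$. For $s_1<\dots<s_l$ and $r_j=k(s_j,s_{j+1})$, the sign condition follows from
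$$
v^Tk_J^{-1}v=v_1^2+\sum_{j<l}\frac{(v_{j+1}-r_jv_j)^2}{1-r_j^2}.
$$
- **Lattice weights.** Take $\mathcal S=\mathbb Z^d$, and let $\tau$ assign $x$ to its grid cell. Let $k(s,s')$ be the probability that a simple random walk from $s$, killed with a fixed positive probability at each step, visits $s'$. By the strong Markov property, $k_J$ is proportional to $(I-P_J)^{-1}$, where $P_J\ge0$ is the transition matrix of the successive visits to $J$.

In this section $X$ need not have a density, and

$$
\hat\theta(x)\in\arg\min_\theta\sum_{i=1}^nk(\tau(x),\tau(X_i))\,\rho(Y_i,X_i,\theta).
$$

For $d=1$, $\tau(x)=x$ and Laplace weights, this is the estimator of Section 2.3.

### 5.2. An oracle inequality

**(A3)** $\Theta\subset\mathbb R^p$ is compact and convex, and $\rho(y,x,\theta)=\ell(y,\theta^T\phi(x))$ with $\sup_\theta|\theta^T\phi(X)|\le B$ almost surely. On $[-B,B]$, the function $\ell(y,\cdot)$ is convex and $L(y)$-Lipschitz, where $E[L(Y)^2\mid X]\le L^2$. It is $\alpha$-strongly convex there, with $\alpha>0$, for $y$ in a set $\mathcal Y_0$ satisfying $P(Y\in\mathcal Y_0\mid X)\ge\pi_0>0$.

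We normalise $\ell(y,0)=0$, which changes neither the estimators nor risk differences. With bounded features, (A3) covers least squares, logistic and Poisson regression when $E[Y^2\mid X]$ is bounded. It covers the pseudo-Huber loss without any moment condition, provided that $Y$ lies in a fixed bounded interval with conditional probability at least $\pi_0$. The other responses may be arbitrary outliers.

Let $\nu$ be a $\sigma$-finite measure on $\mathcal S$ such that $w(s)=\int k(s,s')\,\nu(ds')$ is bounded. Define

$$
R_w(\vartheta)=E[w(\tau(X))\rho(Y,X,\vartheta(X))],\qquad
V_k(s)=\min_\theta E[k(s,\tau(X))\rho(Y,X,\theta)],
$$

$$
c(w)=\sup_J\ \sqrt{w_J}^{\,T}k_J^{-1}\sqrt{w_J},\qquad C=\frac{2L(B+L/\alpha)}{\pi_0}.
$$

Here $\sqrt{w_J}=(\sqrt{w(s)})_{s\in J}$, and $J$ ranges over the finite subsets of a set that contains $\tau(X)$ almost surely.

**Theorem 5.** *Assume (A3), and let $k$ be a Markov weight. For every $n$,*

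$$
E\,R_w(\hat\theta(\cdot))\le\int V_k\,d\nu+\frac{Cp\,c(w)}{n+1}\le\min_\theta R_w(\theta)+\frac{Cp\,c(w)}{n+1}. \tag{5.1}
$$

*In particular, take $d=1$, $\tau(x)=x$ and Laplace weights. For each window $w(x)=e^{-|x-t|/h}$ we have $c(w)\le5/4$. If $X$ lies in an interval of length $D$, then*

$$
\mathfrak R_n\ge\Gamma_h-\frac{Cp}{n+1}\Big(1+\frac D{2h}\Big)\qquad\text{for all }n\text{ and }h. \tag{5.2}
$$

Whenever $\Gamma_h>0$, inequality (5.2) gives an explicit sample size beyond which the local estimator is better. No lower bound on the design density or on a design matrix is needed.

For lattice weights, a multiple of counting measure gives $w\equiv1$. The entries of $k_J^{-1}\mathbf 1$ are then nonnegative, and hence at most one. So $c(1)$ is at most the number of cells that meet the support of the design.

**Remark 4.** Consider local linear least squares in the setting of (5.2). Suppose that $|\mu''|\le\varepsilon$ on the interval and that $\Theta$ contains the tangent lines of $\mu$. Bound $V_k(t)$ by using the tangent at the point of the interval nearest to $t$. Since the Laplace kernel has fourth moment $24$,

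$$
E\{\hat\theta(X)^T\tilde X-\mu(X)\}^2\le6\varepsilon^2h^4+\frac{C(2+D/h)}{n+1}.
$$

The choice $h\asymp(n\varepsilon^2)^{-1/5}$ gives the order $n^{-1}+\varepsilon^{2/5}n^{-4/5}$, uniformly over designs. This is a finite-sample form of the bridge between parametric and nonparametric rates studied in [9].

## 6. Discussion

A localised regression method is determined by a loss, a model and a kernel. The large-sample guarantee that localisation does no harm turns out to be a property of the kernel alone. In one dimension, the Laplace kernel provides it at a moderate cost in efficiency. In higher dimensions, a kernel satisfying (A1) must be unbounded to provide it, and lattice weights are a bounded alternative.

The results have three limitations. We do not claim that resolvent kernels are necessary for an individual loss outside $\mathscr U_0$, such as the squared error. Theorem 5 does not cover the unbounded resolvent kernels, for which we prove only population and large-sample statements. Finally, we have not studied data-driven bandwidths.

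## 7. Proofs

In proving Theorems 1, 2 and 4 and Lemmas 1 and 2, we replace $K$ by $K_h$ and so take $h=1$. We write $v^\pm$ for positive and negative parts, and set $\operatorname{sign}0=0$.

### 7.1. Preliminary results

**Lemma 1.** *Under (A1) and (A2), $E\,R(\hat\theta)\to R(\theta_*)$, and every limit point of $E\,R(\hat\theta(\cdot))$ lies between*

$$
\int\min_{\theta\in\Theta(t)}g(t,\theta)\,dt\qquad\text{and}\qquad\int\max_{\theta\in\Theta(t)}g(t,\theta)\,dt.
$$

For real $f\in L^1(\mathbb R^d)$, put

$$
\Phi(f)=\int f\operatorname{sign}(K*f)+\int_{\{K*f=0\}}|f|.
$$

Call $f$ *adverse* if $\Phi(f)<|\int f|$.

**Lemma 2.** *Under (A1), the adverse functions form an open subset of $L^1$. If there are none, then $K$ is a resolvent kernel.*

**Lemma 3.** *Let $k$ be a Markov weight and let $J$ be finite. All sums below are over $J$.*

*(a) Let $g_s:\Theta\to\mathbb R$ and $M_s=\sum_{s'}k(s,s')g_{s'}$, and let $\theta_s$ minimise $M_s$. Then, for every $s\in J$,*

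$$
\sum_{s'}k(s,s')g_{s'}(\theta_{s'})\le M_s(\theta_s).
$$

*(b) Let $Q_s$ be positive semidefinite $p\times p$ matrices, and let $N_s=\sum_{s'}k(s,s')Q_{s'}$ have Moore–Penrose inverse $N_s^\dagger$. For $w_s\ge0$,*

$$
\sum_sw_s\operatorname{tr}(N_s^\dagger Q_s)\le p\,\sqrt{w_J}^{\,T}k_J^{-1}\sqrt{w_J}.
$$

The scalar case of (b) is the familiar bound of the Donsker–Varadhan functional by the Dirichlet form [7].

### 7.2. Proof of Theorem 1

By (A2), $g$ and $M=K*g$ belong to the Bochner space $L^1(\mathbb R^d;C(\Theta))$. In particular, $V\in L^1$. Let $P_s$ be the law of $Z_s$, and define the probability measure

$$
A_\epsilon=(1-e^{-\epsilon})^{-1}\int_0^\epsilon e^{-s}P_s\,ds .
$$

Splitting $K=\int_0^\infty e^{-s}P_s\,ds$ at $s=\epsilon$ gives

$$
K=(1-e^{-\epsilon})A_\epsilon+e^{-\epsilon}P_\epsilon*K. \tag{7.1}
$$

Convolve (7.1) with $g$. For almost every $t$, and simultaneously for all $\theta$,

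$$
M(t,\theta)=(1-e^{-\epsilon})(A_\epsilon*g)(t,\theta)+e^{-\epsilon}E\,M(t+Z_\epsilon,\theta).
$$

Put

$$
g_\epsilon(t)=(A_\epsilon*g)(t,\theta_*(t)),\qquad
D_\epsilon(t)=E[M(t+Z_\epsilon,\theta_*(t))-V(t+Z_\epsilon)].
$$

The definition of $V$ gives $D_\epsilon\ge0$. Taking $\theta=\theta_*(t)$ above, we obtain

$$
V-e^{-\epsilon}P_\epsilon*V=(1-e^{-\epsilon})g_\epsilon+e^{-\epsilon}D_\epsilon. \tag{7.2}
$$

As $\epsilon\downarrow0$, $A_\epsilon$ tends weakly to the point mass at zero. Translation is continuous in $L^1(\mathbb R^d;C(\Theta))$, so $\int\sup_\theta|A_\epsilon*g-g|\to0$. Hence $g_\epsilon\to g(\cdot,\theta_*(\cdot))$ in $L^1$. Similarly, $A_\epsilon*V\to V$ in $L^1$.

(a) Convolve (7.2) with $K$. By (7.1), the left side becomes $(1-e^{-\epsilon})A_\epsilon*V$. Therefore $K*g_\epsilon\le A_\epsilon*V$ almost everywhere, and (3.1) follows in the limit.

(b) Integrating (7.2) gives

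$$
\int V=\int g_\epsilon+\frac1{e^\epsilon-1}\int D_\epsilon .
$$

Thus the limit $\mathcal E_1$ exists and equals $\int V-R(\theta_*(\cdot))$. Since $\int M(t,\theta_*)\,dt=R(\theta_*)$, we also have $\Gamma_1=R(\theta_*)-\int V$.

(c) By the measurable maximum theorem, $\theta_*(t)$ can be chosen to maximise $g(t,\cdot)$ over $\Theta(t)$. Apply (b) to this choice and use Lemma 1.

(d) If $\Gamma_1=0$, then $\theta_*$ minimises $M(t,\cdot)$ for almost every $t$. Differentiation gives $K*v=0$ for the integrable function $v(x)=q(x)E[\psi(Y,x,\theta_*)\mid X=x]$. By (2.1), $\varphi_K$ has no zeros. Hence $v=0$. □

### 7.3. Proof of Theorem 2

By Lemma 2 there is a bounded, compactly supported adverse function $f$. Scale it so that $\|f\|_1=1$. Take $q=|f|$ and $Y=\operatorname{sign}f(X)$.

By (A1), $K*q>0$ on the support of $q$. An expected Bregman loss is uniquely minimised at the mean. Hence, on that support,

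$$
\theta_*(t)=\frac{(K*f)(t)}{(K*q)(t)},
$$

whatever the value of $\delta$.

As $\delta\downarrow0$, we have $d_U(y,\theta)\to1-y\operatorname{sign}\theta$ boundedly on $\{-1,1\}\times[-2,2]$. Therefore

$$
R(\theta_*(\cdot))\to1-\int f\operatorname{sign}(K*f)\ge1-\Phi(f),
$$

whereas

$$
R(\theta_*)\le\min\{R(1),R(-1)\}\to1-\Big|\int f\Big|.
$$

Since $f$ is adverse, $R(\theta_*(\cdot))>R(\theta_*)$ for small $\delta$. Lemma 1 completes the proof. □

### 7.4. Proof of Theorem 3

The Lévy–Khintchine formula gives $\chi(\xi)=O(1+\|\xi\|^2)$. Hence, for some $c_0>0$,

$$
\varphi_K(\xi)\ge\frac{c_0}{1+\|\xi\|^2}. \tag{7.3}
$$

(a) The integral of $K$ against the $N(0,\epsilon I)$ density remains bounded as $\epsilon\downarrow0$. It equals $(2\pi)^{-d}\int\varphi_K(\xi)e^{-\epsilon\|\xi\|^2/2}\,d\xi$. By monotone convergence, $\varphi_K$ is integrable, and (7.3) forces $d=1$. Fourier inversion gives a continuous version of $K$ with

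$$
K(0)-K(z)=\frac1{2\pi}\int(1-\cos z\xi)\varphi_K(\xi)\,d\xi\ge\frac{c_0}2(1-e^{-|z|}).
$$

(b) This follows from (7.3) and Plancherel's theorem.

(c) For positive integers $j$, we have $1-\cos jx\le j^2(1-\cos x)$. The Lévy–Khintchine formula then gives $\chi(\xi)\le j^2\chi(\xi/j)$. By (2.1), the right side tends to $\sigma^2\|\xi\|^2/2$. Thus

$$
\varphi_K(\xi)\ge(1+\sigma^2\|\xi\|^2/2)^{-1},
$$

which is the characteristic function of a rescaled Laplace kernel. Plancherel's theorem gives the inequality, and integration gives the stated values. □

### 7.5. Proof of Theorem 4

Let $S$ be the closed support of the measure $K(z)\,dz$, and let $\mathbb B_r$ be the open ball of radius $r$ about zero.

*Step 1: there are $r>0$ with $\mathbb B_r\subset S$ and an adverse function supported in $\mathbb B_r$.*

If $S=\mathbb R^d$, this follows from Lemma 2 by truncation. Otherwise, let $r$ be the largest radius with $\mathbb B_r\subset S$; it is positive by (A1). There is then $z\ne0$ with $\|z\|<r$ and $2z\notin S$.

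Take disjoint closed balls $C_-,C_0,C_+$ of radius $\epsilon$ about $-z,0,z$. Choose $\epsilon$ so small that $\|z\|+2\epsilon<r$ and $C_+-C_-$ does not meet $S$. The continuous function $K*1_{C_-}$ is positive on $C_-\cup C_0$ and vanishes on $C_+$. The continuous function $K*1_{C_0}$ is positive on $C_+$. Put

$$
f=-A1_{C_-}+1_{C_0}-a1_{C_+},
$$

with $A$ large and $a>0$ small. Then $K*f<0$ on $C_-\cup C_0$ and $K*f>0$ on $C_+$. Hence

$$
\Phi(f)=-\int f+2\int_{C_+}f<\Big|\int f\Big|.
$$

This proves the claim. Since the adverse functions form an open set, we may also assume that $f$ is bounded, vanishes near the hyperplane $\{x_1=0\}$, and is supported in a closed ball $\mathbb D$ about zero of radius $r'<r$.

*Step 2: construction of the distribution.*

Put $a_+=u(\infty)$ and $a_-=-u(-\infty)$, both finite and positive. After an increasing affine change of $U$, we may assume that $U(0)=0$ and $a_++a_-=1$. As $\Lambda\to\infty$, uniformly for bounded $v$,

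$$
U(\Lambda v)/\Lambda\to a_+v+v^-=-a_-v+v^+. \tag{7.4}
$$

The function $b(x)=f(x)/x_1$ is bounded. For an integer $N\ge1$, put

$$
q_\pm=(b^\pm+N1_{\mathbb D})/a_\pm .
$$

Let $X$ have density proportional to $q_++q_-$. Given $X=x$, let $Y=\pm\Lambda|x_1|$ with probabilities proportional to $q_\pm(x)$. Take $\Theta=\Lambda\mathcal C$, where $\mathcal C=[-2,2]^{d+1}$, and write $m_\beta(x)=\beta^T\tilde x$.

By (7.4), after multiplying $g$ by a positive constant,

$$
g(x,\Lambda\beta)=c_N(x)-b(x)m_\beta(x)+\omega_N(x,\beta)+e_N(x,\beta). \tag{7.5}
$$

Here $c_N$ does not depend on $\beta$, and

$$
\omega_N=q_+(m_\beta-|x_1|)^++q_-(-m_\beta-|x_1|)^+\ge N1_{\mathbb D}\,(|m_\beta|-|x_1|)^+ .
$$

We choose $\Lambda=\Lambda_N$ so large that $|e_N|\le1_{\mathbb D}/N$ for all $\beta\in\mathcal C$. The term $\omega_N$ vanishes on the segment

$$
\mathcal C_0=\{\beta:\ m_\beta(x)\equiv\gamma x_1\text{ for some }|\gamma|\le1\}.
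$$

*Step 3: the local fits approach $\mathcal C_0$.*

The function

$$
\Omega(t,\beta)=\int_{\mathbb D}K(x-t)(|m_\beta(x)|-|x_1|)^+\,dx
$$

is continuous on $\mathbb D\times\mathcal C$. For $t\in\mathbb D$ we have $\mathbb B_{r-r'}\subset t+S$. Thus $\Omega(t,\beta)=0$ implies $|m_\beta(x)|\le|x_1|$ near the origin, which forces $\beta\in\mathcal C_0$.

For $t\in\mathbb D$, strict convexity of $U$ shows that the local minimiser $\Lambda\beta_N(t)$ is unique. Comparing it with the two endpoints of $\mathcal C_0$, we obtain from (7.5)

$$
-\int K(x-t)b(x)m_{\beta_N(t)}(x)\,dx+N\Omega(t,\beta_N(t))\le-|(K*f)(t)|+\frac2N. \tag{7.6}
$$

The first term is bounded uniformly in $t$ and $N$. Hence $\sup_{t\in\mathbb D}\Omega(t,\beta_N(t))\to0$. By compactness, the distance from $\beta_N(t)$ to $\mathcal C_0$ tends to zero uniformly on $\mathbb D$. In particular, all these minimisers are interior to $\mathcal C$ for large $N$.

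By (7.6), every limit point of $m_{\beta_N(t)}$ has the form $\gamma x_1$, with $|\gamma|\le1$ and $\gamma(K*f)(t)\ge|(K*f)(t)|$. So $\gamma=\operatorname{sign}(K*f)(t)$ whenever $(K*f)(t)\ne0$.

*Step 4: comparison of the risks.*

Since $\omega_N\ge0$, equation (7.5), Step 3 and Fatou's lemma give

$$
\liminf_{N\to\infty}\Big\{R(\theta_*(\cdot))-\int c_N\Big\}\ge-\Phi(f).
$$

Using the endpoints of $\mathcal C_0$ as global competitors gives

$$
\limsup_{N\to\infty}\Big\{R(\theta_*)-\int c_N\Big\}\le-\Big|\int f\Big|.
$$

Since $f$ is adverse, the local risk is strictly larger for large $N$. Fix such an $N$ and apply Lemma 1. □

### 7.6. Proof of Theorem 5

We combine Lemma 3 with a leave-one-out argument, of the kind used for global estimators in [10].

Add an independent observation with index $n+1$. Write $T_i=\tau(X_i)$, $\phi_i=\phi(X_i)$, $\rho_i=\rho(Y_i,X_i,\cdot)$, $L_i=L(Y_i)$ and $\zeta_i=1(Y_i\in\mathcal Y_0)$. Let $\tilde\theta_s$ minimise

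$$
M_s=\sum_{j=1}^{n+1}k(s,T_j)\rho_j .
$$

Let $\theta^{(i)}$ be the local estimator at $X_i$ computed from the other $n$ observations. With $\Delta_i=\rho_i(\theta^{(i)})-\rho_i(\tilde\theta_{T_i})$, we have

$$
(n+1)E\,R_w(\hat\theta(\cdot))=E\sum_iw(T_i)\rho_i(\tilde\theta_{T_i})+E\sum_iw(T_i)\Delta_i. \tag{7.7}
$$

*The first term.* Fix $s\in\mathcal S$. Apply Lemma 3(a) with $J=\{s,T_1,\dots,T_{n+1}\}$ and $g_{s'}=\sum_{j:T_j=s'}\rho_j$. It gives

$$
\sum_ik(s,T_i)\rho_i(\tilde\theta_{T_i})\le\min_\theta M_s(\theta).
$$

The right side has expectation at most $(n+1)V_k(s)$. Integrating against $\nu$ bounds the first term of (7.7) by $(n+1)\int V_k\,d\nu$. Fubini's theorem applies because $w$ is bounded and $|\rho_i|\le BL_i$.

*The second term.* Fix $i$, and put $v=\theta^{(i)}-\tilde\theta_{T_i}$ and $a=|\phi_i^Tv|\le2B$. Define

$$
G_i=\sum_{j\ne i}k(T_i,T_j)\zeta_j\phi_j\phi_j^T,\qquad
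H_i=\phi_i^T(G_i+\phi_i\phi_i^T)^\dagger\phi_i .
$$

The function $M_{T_i}(\theta)-\alpha\theta^TG_i\theta/2$ is convex. Also, $\tilde\theta_{T_i}$ minimises $M_{T_i}$ over the convex set $\Theta$, and $\theta^{(i)}$ minimises $M_{T_i}-\rho_i$. Hence

$$
\frac\alpha2v^TG_iv\le M_{T_i}(\theta^{(i)})-M_{T_i}(\tilde\theta_{T_i})\le\Delta_i\le L_ia .
$$

The Cauchy–Schwarz inequality now gives

$$
a^2\le H_i(a^2+v^TG_iv)\le2H_ia(B+L_i/\alpha).
$$

Thus $\Delta_i\le2L_i(B+L_i/\alpha)H_i$. Given the covariates, $H_i$ is independent of $Y_i$, so

$$
E[w(T_i)\Delta_i]\le2L(B+L/\alpha)E[w(T_i)H_i]\le C\,E[w(T_i)\zeta_iH_i].
$$

Apply Lemma 3(b) with $J=\{T_1,\dots,T_{n+1}\}$ and $Q_s=\sum_{j:T_j=s}\zeta_j\phi_j\phi_j^T$. When $\zeta_i=1$, we have $G_i+\phi_i\phi_i^T=N_{T_i}$. Therefore

$$
\sum_iw(T_i)\zeta_iH_i=\sum_{s\in J}w(s)\operatorname{tr}(N_s^\dagger Q_s)\le p\,c(w).
$$

This proves the first inequality in (5.1). The second follows by using the same $\theta$ for every $s$.

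*Laplace weights.* The function $e^{-|s-s'|/h}$ is the reproducing kernel of $H^1(\mathbb R)$ with squared norm

$$
\|v\|_h^2=\frac1{2h}\int\{v^2+h^2(v')^2\}.
$$

Hence $v_J^Tk_J^{-1}v_J\le\|v\|_h^2$ for every $v\in H^1(\mathbb R)$. The choice $v(s)=e^{-|s-t|/(2h)}$ gives $c(w)\le5/4$ for a window.

Finally, take $\nu(ds)=ds/(2h)$. Then $w\equiv1$ and $\int V_k\,d\nu=R(\theta_*)-\Gamma_h$. If $I$ is the interval containing $X$, the choice $v(s)=e^{-\operatorname{dist}(s,I)/h}$ gives $c(1)\le1+D/(2h)$. Since $R(\hat\theta)\ge R(\theta_*)$, inequality (5.2) follows. □

### 7.7. Proof of Lemmas

**Proof of Lemma 1.** By Fubini's theorem, $E[K(X-t)\sup_\theta|\rho|]<\infty$ for almost every $t$. For such $t$, the strong law in the separable Banach space $C(\Theta)$ shows that the local empirical criterion, divided by $n$, converges uniformly to $M(t,\cdot)$ almost surely. Hence every limit point of $\hat\theta(t)$ belongs to $\Theta(t)$.

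Fatou's lemma, with the integrable envelope $\sup_\theta|g(t,\theta)|$, gives both bounds. The same argument applies to the global estimator. □

**Proof of Lemma 2.** By dominated convergence, $\Phi(f)$ is the right derivative at zero of the convex function $s\mapsto\|K*f+sf\|_1$. Therefore

$$
\Phi(f)=\inf_{s>0}\frac{\|K*f+sf\|_1-\|K*f\|_1}{s}.
$$

It follows that $\Phi$ is upper semicontinuous on $L^1$, so the adverse functions form an open set.

Suppose that there are none, and define $T_\lambda f=f+\lambda K*f$. Taking $s=1/\lambda$ above gives

$$
\|T_\lambda f\|_1\ge\lambda\|K*f\|_1+\Big|\int f\Big|,\qquad\lambda>0. \tag{7.8}
$$

In particular, $\|f\|_1\le2\|T_\lambda f\|_1$. If $T_\lambda$ is invertible, a Neumann series therefore shows that $T_{\lambda'}$ is invertible for $|\lambda'-\lambda|<1/2$. Starting from $T_0=I$, we obtain invertibility for every $\lambda\ge0$.

If $T_\lambda f\ge0$, then $\|T_\lambda f\|_1=(1+\lambda)\int f$. Inequality (7.8) then gives $\|K*f\|_1\le\int K*f$, so $K*f\ge0$.

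Put $k_\lambda=T_\lambda^{-1}K$. For every nonnegative $v\in L^1$, we have just shown that $k_\lambda*v=K*T_\lambda^{-1}v\ge0$. Hence $k_\lambda\ge0$. Consequently $(1+\lambda)k_\lambda$ is a probability density, with characteristic function

$$
\varphi_\lambda=\frac{(1+\lambda)\varphi_K}{1+\lambda\varphi_K}.
$$

The denominator has no zeros because $T_\lambda$ is onto.

As $\lambda\to\infty$, $\varphi_\lambda$ tends pointwise to $1(\varphi_K\ne0)$, which equals one near the origin. By Lévy's continuity theorem, this limit is a characteristic function and hence continuous. So $\varphi_K$ has no zeros, and

$$
\lambda(1-\varphi_\lambda)=\frac{\lambda(1-\varphi_K)}{1+\lambda\varphi_K}\longrightarrow\frac1{\varphi_K}-1=:\chi .
$$

Thus $e^{-\chi}$ is a continuous limit of compound Poisson characteristic functions. It is therefore infinitely divisible [20]. Since $\chi$ is real, it is the exponent of a symmetric Lévy process, and (2.1) holds. □

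**Proof of Lemma 3.** Write $A=k_J^{-1}$.

(a) Since $A_{ss'}\le0$ for $s'\ne s$,

$$
g_s(\theta_s)=\sum_{s'}A_{ss'}M_{s'}(\theta_s)\le\sum_{s'}A_{ss'}M_{s'}(\theta_{s'}).
$$

Multiply this vector inequality by the nonnegative matrix $k_J$.

(b) Suppose first that every $Q_s$ is positive definite. The left side of the claimed inequality is then

$$
\sum_{s,s'}A_{ss'}w_s\operatorname{tr}(N_s^{-1}N_{s'}).
$$

The diagonal terms are $pA_{ss}w_s$. For $s\ne s'$, let $\lambda_1,\dots,\lambda_p>0$ be the eigenvalues of $N_s^{-1}N_{s'}$. The terms $(s,s')$ and $(s',s)$ add up to

$$
A_{ss'}\sum_{j=1}^p\Big(w_s\lambda_j+\frac{w_{s'}}{\lambda_j}\Big)\le2pA_{ss'}\sqrt{w_sw_{s'}} .
$$

Summing proves the claim in this case.

In general, apply this result to the matrices $Q_s+\epsilon I$, and discard the nonnegative terms that come from the added $\epsilon I$ in the second factor of each trace. With $\kappa_s=\sum_{s'}k(s,s')$, we obtain the same bound for

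$$
\sum_sw_s\operatorname{tr}\{(N_s+\epsilon\kappa_sI)^{-1}Q_s\}.
$$

The range of $Q_s$ is contained in that of $N_s$, so letting $\epsilon\downarrow0$ finishes the proof. □
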